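# Local Search for Rank-Constrained Convex Optimization Needs Quadratic Rank, Even When Started from Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search minimizes a convex function of a matrix by repeatedly inserting the top singular pair of the gradient, removing one component, and reoptimizing. Axiotis and Sviridenko (2021) showed that rank $O(r^*\min\{\kappa\log\frac1\epsilon,\kappa^2\})$ suffices to compete with the best rank-$r^*$ matrix, where $\kappa$ is the condition number and $\epsilon$ the relative error. They conjectured that local search needs the factor $\kappa^2$. We prove this for the algorithm as stated, started from the zero matrix, and show that the entire bound is tight for noiseless least squares. The corresponding statement for sparse vectors is false.

Better swaps do not help. Rank $(1-o(1))\kappa^2r^*$ is needed under every removal rule that fills the rank budget and stays close to it, and also when the best swap is found by exhaustive search. We show that the leading constant $1$ is attained, and that discarding $O(\kappa r^*)$ directions at once removes the quadratic dependence.

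## 1 Introduction

Let $R:\mathbb R^{m\times n}\to\mathbb R$ be convex, and let $A^*$ solve
$$\min_{\operatorname{rank}(A)\le r^*}R(A).$$
We ask how large a rank budget $r\ge r^*$ a local method needs in order to approach the value $R(A^*)$.

Let $\kappa$ be the rank-restricted condition number of $R$. Axiotis and Sviridenko (2021), cited below as AS21, proved two guarantees. The greedy algorithm of Shalev-Shwartz et al. (2011) reduces the initial error by a factor $\epsilon$ at rank $2r^*\kappa\log\frac1\epsilon$. Their Local Search algorithm reaches every accuracy at rank $r^*(1+8\kappa^2)$. In their Appendix A.4 they give a lower bound of $\Omega(r^*\kappa)$ and conjecture $\Omega(r^*\kappa^2)$ for Local Search.

We make three contributions.

1. We prove the conjecture, with leading constant $1$ as $r^*\to\infty$. The bound holds for any removal rule that first fills the budget and then stays within $o(\kappa r^*)$ of it, even a rule that knows $A^*$. It also holds for the method that makes the best possible exchange of $o(r^*)$ directions in each step.
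2. We determine the dependence on the accuracy. The worst-case budget of Local Search is $\Theta(r^*\min\{\kappa\log\frac1\epsilon,\kappa^2\})$.
3. We identify which modifications help. The fast inner solver of AS21 succeeds at rank $(\kappa^2+1)r^*$, which matches our leading constant. Restarts succeed at rank $O(\kappa r^*)$. The Fast Local Search used in the experiments of AS21 has no accuracy-independent rank bound.

**Bad starting points.** Earlier quadratic lower bounds exhibit a bad point and start the algorithm there. This is the form of the results for orthogonal matching pursuit with replacement (Axiotis and Sviridenko, 2020), hard thresholding (Liu and Barber, 2020), and factorized problems (Ha et al., 2020). When the unconstrained minimizer has rank $r^*$, spurious local minima occur up to rank $\frac14(\kappa-1)^2r^*$; see R. Y. Zhang (2022), Teng Zhang (2024), and McRae and Zhang (2026).

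For other methods the dependence is linear. Rank $O(\kappa r^*)$ is achieved by the shrinkage operators of Liu and Barber (2020), and up to an additive accuracy term by adaptive regularization (Axiotis and Sviridenko, 2022). Lin et al. (2026) prove a nearly linear conditional lower bound for sparse least squares.

**Starting from zero.** Local Search starts at zero and spends its first $r$ iterations growing greedily, so the existence of a bad point does not show that it fails. For sparse vectors the distinction changes the answer. Orthogonal matching pursuit finds an $s^*$-sparse global minimizer exactly in $O(s^*\kappa\log 2\kappa)$ steps (Tong Zhang, 2011; Somani et al., 2018). With that budget, sparse local search from the empty support finishes before its first swap. Our noiseless matrix examples therefore have no sparse counterpart. Their purpose is to make the greedy phase itself lead to the bad point.

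**Roadmap.** Section 2 defines the algorithms and states the results. Section 3 lists what remains open. All proofs are in the appendix.

## 2 Algorithms & Lower Bounds

We write $\mathcal U\otimes\mathcal V$ for the matrices with columns in the subspace $\mathcal U$ and rows in $\mathcal V$. The matrix $H_j(A)$ keeps the $j$ largest singular components of $A$. As in AS21, a singular value decomposition lists only nonzero singular values.

In the lower bounds, *condition number at most $\kappa$* means that all Hessian eigenvalues lie in one interval $[\mu,\kappa\mu]$. This bounds every rank-restricted condition number by $\kappa$. A *least-squares objective* is a strongly convex quadratic.

AS21 use two inner solvers. OPTIMIZE minimizes $R$ over $\mathcal U\otimes\mathcal V$. OPTIMIZE_FAST, in iterations $t=1,3,5,\dots$, minimizes over $\mathbb R^m\otimes\mathcal V$ and resets $\mathcal U$ to the column space of the result. In even iterations it does the same with rows and columns exchanged.

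### 2.1 Local search with any removal rule

> **Algorithm 1 (Gradient search with budget $r$).** Set $A_0=0$ and $\mathcal U=\mathcal V=\{0\}$. For $t=1,2,\dots$:
>
> 1. Take a top singular pair $(u,v)$ of $\nabla R(A_{t-1})$.
> 2. Replace $\mathcal U,\mathcal V$ by subspaces of $\mathcal U+\mathbb Ru$ and $\mathcal V+\mathbb Rv$, each of dimension at most $r$.
> 3. Obtain $A_t$ from the inner solver.

Step 2 is the *removal rule*. Local Search is the rule that keeps $u$, $v$, and the column and row spaces of $H_{r-1}(A_{t-1})$. We allow the rule to be randomized, to know $R$ completely, and to increase the objective.

**Definition.** A run has *depth $q$* if the subspaces chosen in Step 2 satisfy the following.

- For $t\le r$, they contain $u$, $v$, and the column and row spaces of $A_{t-1}$.
- For $t>r$, both have dimension greater than $r-q$.

Thus a run that fills its budget greedily and then keeps it full has depth $1$.

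Our construction has two parts. The first is a bad point made of about $\kappa^2r^*$ small diagonal entries, which together imitate the missing components of the optimum. Its Hessian is the identity minus a rank-one term, as in the landscape examples cited above.

The second part leads the algorithm there. It is a chain of geometrically decreasing entries in which the gradient exposes one entry at a time, as in Nesterov's (2004) lower bound. The chain visits almost every row of the bad point but fits in two columns, so it costs only two units of rank. While the algorithm follows the chain, its inner solver fills in the harmful diagonal.

**Theorem 2.1 (any removal rule).** *Let $\kappa>1$, and let $q\ge1$, $r^*\ge3$ and $r$ be integers with*
$$r^*\le r\le\kappa^2(r^*-2)-10\kappa q .$$
*For either inner solver, there are a least-squares objective with condition number at most $\kappa$ and an $\epsilon>0$ such that every run of depth $q$ has $R(A_t)>R(A^*)+\epsilon$ for all $t$. On this objective, Local Search has depth $1$ and eventually alternates between two matrices.*

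Appendices A.2 and A.3 contain the proof.

### 2.2 Exhaustive local search

One could also try to improve the insertion rule. Let $\mathcal N_p(A)$ consist of the matrices of rank at most $r$ that lie in $(\operatorname{im}A+\mathcal P)\otimes(\operatorname{im}A^\top+\mathcal Q)$ for some subspaces $\mathcal P,\mathcal Q$ of dimension at most $p$. These are all the outcomes of inserting $p$ arbitrary pairs, removing anything, and reoptimizing.

> **Algorithm 2 (Exhaustive $p$-swap search).** Start at $A=0$ and repeatedly replace $A$ by a global minimizer of $R$ over $\mathcal N_p(A)$.

For $p=r^*$, this succeeds in one step.

**Theorem 2.2 (best swaps).** *Let $\kappa>1$, and let $p,r^*,r$ be positive integers with $r^*\le r\le\kappa^2(r^*-12p)$. There is a least-squares objective with condition number at most $\kappa$ on which Algorithm 2 reaches, and never leaves, a matrix $A$ with $R(A)>R(A^*)$.*

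This is proved in Appendix A.4.

### 2.3 Dependence on the accuracy

The greedy guarantee forces the relative error of any such example to be exponentially small in $r/(\kappa r^*)$. A slower chain attains this rate.

**Theorem 2.3 (tight error).** *There is an absolute constant $C$ with the following property. Let $\kappa\ge C$ and $2\le r^*\le r\le\kappa^2r^*/C$. There is a least-squares objective $R\ge0$, with condition number at most $\kappa$ and $R(A^*)=0<R(0)$, such that every run with OPTIMIZE of depth $q\le\kappa r^*/C$ satisfies*
$$R(A_t)\ \ge\ \exp\Big(-C\Big(1+\frac r{\kappa r^*}\Big)\Big)R(0)\qquad\text{for all }t.$$
*On this objective, Local Search has depth $1$.*

Appendix A.5 gives the proof.

For $\kappa\ge C$, $r^*\ge2$ and $\epsilon\le e^{-2C}$, it follows that the worst-case budget at which some iterate of Local Search has relative error $\epsilon$ is
$$\Theta\big(r^*\min\{\kappa\log\tfrac1\epsilon,\ \kappa^2\}\big).$$
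The upper bounds are Theorems 2.1 and 2.2 of AS21. The proof of the former applies unchanged to the first $r$ iterations of Local Search.

### 2.4 Algorithmic adjustments

In the next two theorems, $R$ is any differentiable convex function and $\kappa=\kappa_{r+r^*}$ is its rank-restricted condition number (Appendix A.1).

**Inner solver.** With one-sided optimization, the constant $8$ of AS21 becomes $1$.

**Theorem 2.4 (matching constant).** *If $r\ge(\kappa^2+1)r^*$, then Local Search with OPTIMIZE_FAST satisfies*
$$R(A_t)-R(A^*)\le\Big(1-\frac1{\kappa r^*}\Big)^t\big(R(0)-R(A^*)\big).$$

Together with Theorem 2.1, this gives the threshold $(1+o(1))\kappa^2r^*$ as $\kappa,r^*\to\infty$.

**Restarts.** Run Algorithm 1 with OPTIMIZE in phases, with no removals inside a phase. The first phase has $r$ iterations and later phases have $r-r^*$. After a phase, let $\widehat A$ be its iterate whose gradient has the smallest spectral norm. Use one more iteration to cut $\mathcal U,\mathcal V$ back to the column and row spaces of $H_{r^*}(\widehat A)$. This kind of pruning comes from CoSaMP and ADMiRA (Needell and Tropp, 2009; Lee and Bresler, 2010).

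**Theorem 2.5 (matching depth).** *If $r\ge67\kappa r^*$, then for every $\epsilon>0$ the restarted method has an iterate with $R(A_t)\le R(A^*)+\epsilon$ within $O\big(r\log(2+\rho^-_{r+r^*}\|A^*\|_F^2/\epsilon)\big)$ iterations.*

Rank $O(\kappa r^*)$ was already attainable by other methods. Here it shows that the depth restriction in our lower bounds has the right order. At depth $\kappa r^*/C$ every rule needs rank $\Omega(\kappa^2r^*)$, whereas depth and rank $O(\kappa r^*)$ suffice.

**Fast rank reduction.** Fast Local Search keeps factors $A=UV^\top$. It begins with $r$ greedy iterations using OPTIMIZE_FAST. Each later iteration replaces the column pair minimizing $\|U\mathbf 1_i\|_2\|V\mathbf 1_i\|_2$ by the top singular pair of the gradient, and then calls OPTIMIZE_FAST. When $R$ fails to decrease, it returns the previous iterate. We take the alternation of the solver to continue across the two stages.

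**Theorem 2.6 (Fast Local Search).** *For every $\kappa>1$ and $r\ge2$, there is a smooth objective with condition number at most $\kappa$ whose unconstrained minimizer has rank $2$, and on which Fast Local Search with budget $r$ returns a strictly suboptimal matrix.*

These three theorems are proved in Appendices A.6–A.8.

## 3 Conclusions

The quadratic rank of Local Search persists under greedy initialization, arbitrary shallow removal rules, and optimal swaps. It disappears once the method may give up order $\kappa r^*$ directions.

We have not determined the leading constant for the original solver OPTIMIZE, which lies between $1$ and $8$. Our lower bounds also leave open the case $r^*=1$, and methods that remove components before filling their budget.

## A Appendix

### A.1 Preliminaries and Notation

Let $\mathbf 1_i$ be the standard basis vectors, $E_{ij}=\mathbf 1_i\mathbf 1_j^\top$, and $\mathbb R^{[t]}=\operatorname{span}(\mathbf 1_1,\dots,\mathbf 1_t)$. The spectral norm is $\|\cdot\|_2$. Let $\rho_j^-,\rho_j^+$ be the best constants such that
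$$\tfrac{\rho_j^-}2\|D\|_F^2\le R(A+D)-R(A)-\langle\nabla R(A),D\rangle\le\tfrac{\rho_j^+}2\|D\|_F^2$$
whenever $\operatorname{rank}D\le j$, and put $\kappa_j=\rho_j^+/\rho_j^-$.

We use four standard facts.

- **(F1)** Singular values are $1$-Lipschitz in $\|\cdot\|_2$. The matrix $H_j(T)$ is a closest matrix of rank at most $j$ to $T$ in both norms. It is the only closest one in $\|\cdot\|_F$ if $\sigma_j(T)>\sigma_{j+1}(T)$.
- **(F2)** If $\operatorname{rank}N\le j$, then $|\langle M,N\rangle|\le\sqrt j\,\|M\|_2\|N\|_F\le j\|M\|_2\|N\|_2$.
- **(F3)** A matrix orthogonal to $\mathcal U\otimes\mathcal V$ has rank at most $\operatorname{codim}\mathcal U+\operatorname{codim}\mathcal V$.
- **(F4)** For a scalar $z\ge1$ and a vector $a$, the matrix $\begin{pmatrix}z&0\\a&I\end{pmatrix}$ has inverse $\begin{pmatrix}1/z&0\\-a/z&I\end{pmatrix}$. Its singular values are therefore at least $(1+\|a\|_2/z)^{-1}$.

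**Lemma A.1 (prescribing the greedy phase).** *Suppose that $A_0=0,A_1,\dots,A_r$ have these properties.*

1. *$A_t$ is supported on the leading $t\times t$ block and is invertible there, and $\nabla R(A_t)$ vanishes on the first $t$ rows.*
2. *For $t<r$, the rows of $\nabla R(A_t)$ have disjoint supports. Row $t+1$ is strictly the longest, and its last nonzero entry is on the diagonal.*

*Then every run with OPTIMIZE, of any depth, has iterate $A_t$ and subspaces $\mathcal U=\mathcal V=\mathbb R^{[t]}$ at each time $t\le r$.*

*Proof.* By property 2, the top singular pair of $\nabla R(A_t)$ is unique up to sign, with $u=\mathbf 1_{t+1}$ and $v\in\mathbb R^{[t+1]}\setminus\mathbb R^{[t]}$. The next subspaces contain these vectors and the column and row spaces of $A_t$, so both equal $\mathbb R^{[t+1]}$. By property 1, $A_{t+1}$ is the minimizer on them. ∎

### A.2 The main construction

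Fix $\kappa>1$, integers $d\ge2$ and $k\ge1$ with $r\ge r^*=d+k$, and reals $0<g<h<s<1$. The parameter $\theta>0$ is chosen last, sufficiently small in terms of all the others.

Matrices are square of order $r+1+k$. Call the leading $(r+1)\times(r+1)$ block *visible* and the trailing $k\times k$ block *hidden*. A matrix is visible if it is supported on the visible block.

For $1\le t<r$, let $c(t)\in\{1,\dots,d\}$ be congruent to $t$ modulo $d$. The $t$-th *link* of a matrix $A$ is its entry $x_t$ in position $(t,c(t))$. Put $x_r=0$, and let $\bar A$ be $A$ with its links set to zero. Define
$$J=\sum_{d<i<r}E_{ii},\qquad S=sE_{rr}+hE_{r+1,r+1},\qquad K=\sum_{i>r+1}E_{ii},$$
$$W=\kappa K-J,\qquad \omega=\frac{1-1/\kappa}{\|W\|_F^2},\qquad w_t=\theta^{\,t-r}.$$
The objective is
$$R(A)=\frac1{2(1+\theta)^2}\sum_{t<r}(x_t-\theta x_{t+1}-w_t)^2+\frac12\|\bar A-J-S-gK\|_F^2-\frac\omega2\langle W,\bar A-J\rangle^2 .$$

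The first term depends only on the links, and its Hessian has spectrum in $[(\frac{1-\theta}{1+\theta})^2,1]$. The rest depends only on the other entries, and its Hessian has eigenvalues $1$ and $1/\kappa$. For small $\theta$, the Hessian of $R$ thus has spectrum in $[1/\kappa,1]$. Off the links, the gradient is
$$\bar A-J-S-gK-\tau W,\qquad\text{where }\tau=\omega\langle W,\bar A-J\rangle.\tag{1}$$

For $t<r$, let $Z_t$ have links $x_j=w_j(1+\theta^2+\dots+\theta^{2(t-j)})$ for $j\le t$, and no other nonzero entries. It makes the first $t$ squares in the sum vanish. Write $Z=Z_{r-1}$, a matrix of rank at most $d$.

Split the leading $(r-1)\times(r-1)$ block of $Z+J$ by residues modulo $d$. Each piece has the form in (F4), with $\|a\|_2/z=O(\theta)$. Hence, for small $\theta$,
$$\sigma_{r-1}(Z+J)>s.\tag{2}$$

**Lemma A.2 (visible matrices are suboptimal).** *If $r+2\kappa\le(2g-1)\kappa^2k$, then the minimum of $R$ over visible matrices exceeds $R(A^*)$.*

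*Proof.* The gradient at $Z+J+S$ is $-gK$. So this matrix is optimal among visible matrices, and its value is $kg^2/2$. The matrix $Z+\kappa K$ has rank at most $r^*$. Using $\|W\|_F^2\le\kappa^2k+r$,
$$2R(Z+\kappa K)-kg^2=\frac{\|W\|_F^2}\kappa-2g\kappa k+s^2+h^2<\frac{r+2\kappa-(2g-1)\kappa^2k}{\kappa}\le0.\qquad∎$$

**Lemma A.3 (the greedy phase).** *There are numbers $\tau_t\in[0,1)$ such that*
$$A_t=Z_t+(1-\tau_t)\sum_{d<i\le t}E_{ii}\quad(0\le t<r),\qquad A_r=Z+J+sE_{rr}$$
*satisfy the hypotheses of Lemma A.1.*

*Proof.* Each leading block is triangular with positive diagonal. For $t<r$, put $f=\max\{t-d,0\}$ and $f'=\|J\|_F^2-f$, and define $\tau_t=\omega f'/(1-\omega f)$. This lies in $[0,1)$ because $\omega(f+f')<1$. It solves $\tau=\omega(f\tau+f')$, so it is the value of $\tau$ in (1) at $A_t$.

Off the links, $\nabla R(A_t)$ is therefore diagonal, with these nonzero entries:

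- $-(1-\tau_t)$ at the indices $\max\{t,d\}<i<r$;
- $-s$ and $-h$ at the indices $r$ and $r+1$;
- $-(g+\kappa\tau_t)$ at the hidden indices.

All have magnitude at most $1+\kappa$.

The derivative at link $j\le t$ is zero. At link $j>t+1$ it is proportional to $-w_j+\theta w_{j-1}=0$. At link $t+1$ it is $-w_{t+1}/(1+\theta)^2$.

So for $t\le r-2$, the rows have disjoint supports and row $t+1$ has a nonzero diagonal entry. That row has length at least $1/(4\theta)>1+\kappa$. Finally,
$$\nabla R(A_{r-1})=-S-gK,\qquad\nabla R(A_r)=-hE_{r+1,r+1}-gK,$$
and $s>h>g$. ∎

### A.3 Proof of Theorem 2.1 (any removal rule)

Take $d=2$, $k=r^*-2$, $\nu=2q/(\kappa k)$ and $g=1-2\nu$. Then $(2g-1)\kappa^2k=\kappa^2k-8\kappa q\ge r+2\kappa$, so $g>0$ and Lemma A.2 applies. Choose $h<s$ so close to $1$ that
$$sh\,\frac{1-\nu}{1+\nu}>g.\tag{3}$$
It suffices to prove that all iterates are visible.

**The first $r$ iterations.** For OPTIMIZE, they are given by Lemmas A.1 and A.3.

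For OPTIMIZE_FAST, move each even link from position $(t,2)$ to $(2,t)$. All matrices and gradients in Lemma A.3 are direct sums over odd and even indices, and this change transposes the even summand. It preserves (2) and Lemma A.2, and at most exchanges $u$ and $v$.

Now $\nabla R(A_t)$ vanishes on the first $t$ columns when $t$ is odd, and on the first $t$ rows when $t$ is even. These are the optimality conditions of OPTIMIZE_FAST, so the induction of Lemma A.1 again applies.

**Later iterations.** Suppose that Step 2 has chosen $\mathcal U,\mathcal V\subseteq\mathbb R^{[r+1]}$ with dimensions in $(r-q,r]$. This holds at time $r$.

The resulting iterate $A$ has rank at most $r$ and is visible. For OPTIMIZE_FAST, visibility holds because the two off-diagonal blocks enter $R$ only through their squared norms. The gradient at $A$ is block diagonal, with a visible block $G$ and hidden block $-(g+\kappa\tau)I$. Put $\gamma=\|G\|_2$. By (F3), $\operatorname{rank}G\le2q$.

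By (1), $\langle J,G\rangle=-\tau(1/\omega-\|J\|_F^2)$, and $1/\omega-\|J\|_F^2\ge\kappa^2k$. So (F2) gives
$$\kappa|\tau|\le\frac{2q\gamma}{\kappa k}=\nu\gamma.$$

Let $D=A-(Z+J+S-\tau J)$. Since $A$ has rank at most $r$, (F1) and (2) give $\|D\|_2\ge h-|\tau|$. The matrix $G$ equals $D$ off the links. On the links it is $I+O(\theta)$ applied to the links of $D$. For small $\theta$, uniformly in $A$,
$$\gamma\ge s\|D\|_2\ge sh-\nu\gamma.$$
By (3), $(1-\nu)\gamma>g$. Consequently
$$|g+\kappa\tau|\le g+\nu\gamma<\gamma.$$
Every top singular pair of the gradient thus lies in $\mathbb R^{[r+1]}$, and the induction continues.

**Local Search.** By (2), truncation removes $sE_{rr}$ from $A_r$. The inserted pair is $(\mathbf 1_{r+1},\mathbf 1_{r+1})$ up to sign. With either solver, the next iterate is $Z+J+hE_{r+1,r+1}$, because its gradient $-sE_{rr}-gK$ vanishes on all rows and columns in use. The following iteration removes index $r+1$, inserts index $r$, and returns to $A_r$. Both dimensions remain $r$, so the depth is $1$. ∎

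### A.4 Proof of Theorem 2.2 (best swaps)

Take $d=p+1$, $k=r^*-d\ge11p$ and $g=1-4p/k$. Then $(2g-1)\kappa^2k=\kappa^2(r^*-9p-1)\ge r+2\kappa$, so $R(A_r)>R(A^*)$ by Lemma A.2. Since $1-g^2\ge6p/k>4p/(k-p)$, we can choose $h$ near $g$ and $s$ near $1$ with
$$s^2-h^2/s^2\ge\frac{4p}{k-p}.\tag{4}$$

**Growth.** We show that for $p\le t<r$, the unique minimizer over $\mathcal N_p(A_{t-p})$ is $A_t$, which belongs to this set. Put $T=A_t-\kappa\nabla R(A_t)$. Strong convexity gives
$$2\kappa\big(R(B)-R(A_t)\big)\ge\|B-T\|_F^2-\|A_t-T\|_F^2.$$
For $B\in\mathcal N_p(A_{t-p})$, the rows of $B$ with index greater than $t-p$ form a matrix of rank at most $p$.

The corresponding rows of $T$ have disjoint supports. Indeed, the indices $t-p+1,\dots,t+1$ have distinct residues modulo $d$, and later rows have only a diagonal entry. Rows $t-p+1,\dots,t$ have length at least $w_t\ge1/\theta$. Later rows have length at most $\kappa(\theta w_t+1+\kappa)<w_t$.

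The matrix $A_t$ consists exactly of the first $t$ rows of $T$. By (F1), it is the unique closest such $B$ to $T$, which proves the claim.

**No escape.** Let $B\ne A_r$ have rank at most $r$, and suppose that its rows with index greater than $r$ form a matrix of rank at most $p$. We show that $R(B)>R(A_r)$.

Put $D=B-A_r$, $G=\nabla R(A_r)$, $\eta=\langle W,D\rangle/\|W\|_F^2$ and $\xi=\kappa|\eta|$. For $\theta$ small enough that $(\frac{1-\theta}{1+\theta})^2>s$,
$$\langle D,\nabla^2R\,D\rangle>s\big(\|D\|_F^2-\omega\langle W,D\rangle^2\big)\ge s\|D-\eta W\|_F^2.$$

Now let $T=A_r-G/s+\eta W$. It is block diagonal, with $T_1=A_r-\eta J$ on the first $r$ indices and $T_2=-G/s+\eta\kappa K$ on the others. Completing the square,
$$\frac2s\big(R(B)-R(A_r)\big)>\frac2s\langle G,D\rangle+\|D-\eta W\|_F^2=\|B-T\|_F^2-\|T_2\|_F^2+k\xi^2.\tag{5}$$
By (2) and (F1), $\sigma_r(T_1)^2\ge s^2-2s\xi$ and $\|T_2\|_2\le h/s+\xi$.

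Let $\Pi$ be the orthogonal projection onto $\operatorname{im}B$, with diagonal blocks $\Pi_1,\Pi_2$, and put $\beta=\operatorname{tr}\Pi_2$. Since $0\preceq\Pi_2\preceq I$ and $\operatorname{rank}\Pi_2\le p$, we have $0\le\beta\le p$. Since $\operatorname{tr}\Pi\le r$, we have $\operatorname{tr}(I-\Pi_1)\ge\beta$. Using $\|B-T\|_F\ge\|(I-\Pi)T\|_F$,
$$\begin{aligned}\|B-T\|_F^2-\|T_2\|_F^2&\ge\operatorname{tr}\big((I-\Pi_1)T_1T_1^\top\big)-\operatorname{tr}\big(\Pi_2T_2T_2^\top\big)\\&\ge\beta\,(s^2-h^2/s^2-4\xi-\xi^2).\end{aligned}$$
The right side of (5) is thus at least
$$\beta\Big(s^2-\frac{h^2}{s^2}-4\xi+\frac{k-p}p\,\xi^2\Big),$$
which is nonnegative for every $\xi$ by (4).

Algorithm 2 therefore visits $A_p,A_{2p},\dots$ until it is at some $A_t$ with $t+p\ge r$. The set $\mathcal N_p(A_t)$ then contains $A_r$, and we have just shown that all its other members are worse. The same is true of $\mathcal N_p(A_r)$. ∎

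### A.5 Proof of Theorem 2.3 (tight error)

We use $k$ chains in parallel, and place order $\kappa$ decoy indices before each link. Notation is local to this subsection.

**Indices.** Let $k=\lfloor r^*/2\rfloor$, $b=\lfloor\kappa/C_0\rfloor$, $\lambda=25b$ and $n=r+k+1$. The absolute constant $C_0$ is fixed below. If $C$ is large compared with $C_0$, then $b\ge2$, $n\le k\lambda^2$ and $q\le kb$.

Put $L=\lfloor(r-1-k)/(kb)\rfloor$, and divide $1,\dots,n$ into consecutive groups.

- Level $L+1$ consists of $k$ *links*.
- Each of the levels $L,L-1,\dots,1$ consists of $k(b-1)$ *decoys* followed by $k$ links.
- The remaining indices are *plain*. There are at most $2kb$ of them, and they include $r,\dots,n$.

Choose weights $w_1>\dots>w_n$ as follows. At level $\ell$, the ratio $w_t/10^\ell$ lies in $(4,5)$ for decoys and in $(1,2)$ for links. Plain weights lie in $(\frac13,\frac12)$.

Let $c(t)\in\{1,\dots,k\}$ be congruent to $t$ modulo $k$. Let $\pi(t)$ be the first link after $t$ with the same residue. For a link $j$, let $\mathcal D_j$ be the set of decoys $i$ with $\pi(i)=j$, and let $j^-$ be the link with $\pi(j^-)=j$. Terms involving a nonexistent index are omitted.

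**Coefficients.** Set $a_j=w_j$ for links of level $1$. Working upward through the levels, define for each link $j$
$$\theta_i=\frac{w_i-1}{a_j}\ \ (i\in\mathcal D_j),\qquad f_j=w_j+\frac1\lambda\sum_{i\in\mathcal D_j}\theta_iw_i,$$
$$\theta_{j^-}=\frac{f_j}{w_{j^-}},\qquad a_{j^-}=w_{j^-}+\theta_{j^-}a_j.$$
By induction, for $j$ of level $\ell$,
$$w_j\le a_j<3\cdot10^\ell,\qquad0<\theta_i<5,\qquad f_j<3\cdot10^\ell,\qquad0<\theta_{j^-}<0.3.$$

**Objective.** Let $J$ be the $n\times n$ diagonal matrix with $J_{tt}=0$ for $t\le k$, $J_{tt}=w_t$ for plain $t$, and $J_{tt}=1$ otherwise. For $X\in\mathbb R^{n\times n}$, put $x_j=X_{j,c(j)}/\lambda$ for each link $j$. Define the residuals
$$e_j=x_j-\theta_jx_{\pi(j)}-w_j\ \ \text{(links)},\qquad e_i=X_{ii}+\theta_ix_{\pi(i)}-w_i\ \ \text{(decoys)},$$
and let
$$Q(X)=\frac\lambda2\sum_{\text{links}}e_j^2+\frac12\sum_{\text{decoys}}e_i^2+\frac12\sum_{\text{other }(i,j)}(X_{ij}-J_{ij})^2.$$
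The last sum runs over the positions that appear in no residual. Then $Q(Z+J)=0$ for $Z=\sum_{\text{links}}\lambda a_jE_{j,c(j)}$, and
$$\frac{\partial Q}{\partial X_{j,c(j)}}=e_j-\theta_{j^-}e_{j^-}+\frac1\lambda\sum_{i\in\mathcal D_j}\theta_ie_i.\tag{6}$$

Adjoin a hidden block $Y\in\mathbb R^{k\times k}$ and set
$$R\begin{pmatrix}X&B_1\\B_2&Y\end{pmatrix}=Q\Big(X+\frac{\operatorname{tr}Y}{k\lambda}J\Big)+\frac{\|B_1\|_F^2+\|B_2\|_F^2}2+\frac{\|Y-\lambda I\|_F^2}{200\lambda}.$$
This vanishes at $A^*=Z\oplus\lambda I$, which has rank at most $2k\le r^*$.

Call a matrix visible if it is supported on the $X$ block. At a visible matrix, $R\ge k\lambda/200$. The gradient there is block diagonal, with blocks
$$G=\nabla Q(X)\qquad\text{and}\qquad\Big(\frac{\langle G,J\rangle}{k\lambda}-\frac1{100}\Big)I.\tag{7}$$
Also $R(0)=O(k\lambda\,100^L)$ and $L=O(r/(\kappa r^*))$. So the error bound follows once all iterates are shown to be visible.

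**Condition number.** Put $z=\sqrt\lambda\,x$, and let $y$ list the diagonal entries at the decoys. The quadratic part of the first two sums in $2Q$ is
$$\|(I-\Theta)z\|_2^2+\|y+\Gamma z\|_2^2,$$
where $\|\Theta\|_2\le0.3$ and $\|\Gamma\|_2^2\le25b/\lambda=1$. This is within absolute constant factors of $\|z\|_2^2+\|y\|_2^2$. Hence the Hessian eigenvalues of $Q$ lie between $\Omega(1/\lambda)$ and $O(1)$.

Since $n\le k\lambda^2$, we have $\|\frac{\operatorname{tr}Y}{k\lambda}J\|_F\le\|Y\|_F$. So the change of variables in $R$ and its inverse both have norm at most $2$. The condition number of $R$ is therefore $O(\lambda)$, and we fix $C_0$ to make it at most $\kappa$.

**The first $r$ iterations.** Define $A_t$ on the leading $t\times t$ block by solving $e_i=0$ for all links and decoys $i\le t$, working backward. Set the other entries of that block equal to those of $J$.

Backward induction gives $0\le x_j\le a_j$ for all links, with $x_j>0$ when $j\le t$. Each decoy $i\le t$ then has diagonal entry at least $w_i-\theta_ia_{\pi(i)}=1$. So the block is triangular with positive diagonal.

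For links and decoys $i>t$ we have $e_i=-w_i$. Together with (6), this determines $G$.

- The first $t$ rows vanish.
- A decoy or plain row $i>t$ has the single entry $-w_i$, on the diagonal.
- A link row $j>\max\{t,k\}$ has diagonal entry $-1$.
- For a link $j>t$, the entry at $(j,c(j))$ is $-f_j+\theta_{j^-}w_{j^-}=0$ if $j^->t$. Otherwise it lies in $[-f_j,-w_j]$, and it equals $-w_j$ if no member of $\mathcal D_j$ exceeds $t$.

Each column thus has at most one nonzero entry.

Row $t+1$ is strictly the longest row of $G$. To see this, note that at level $\ell$ the remaining decoy rows have length greater than $4\cdot10^\ell$ and the link rows have smaller length. Once the decoys are used, the remaining link rows of that level are ordered by their weights. They have length greater than $10^\ell$, and all later rows are shorter than $10^\ell$. Plain rows are also ordered by their weights.

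For the hidden block, $|\langle G,J\rangle|\le\sum_{i>t}w_i$. If $t+1$ has level $\ell$, this sum is at most $6kb\,10^\ell$, and the hidden block in (7) has norm below $10^\ell$. If $t+1$ is plain, the sum is at most $kb$, and the norm is at most $0.05<\frac13$. Lemma A.1 therefore applies.

**Later iterations.** Let $X$ be optimal on subspaces of $\mathbb R^{[n]}$ with dimensions in $(r-q,r]$, and put $\gamma=\|G\|_2$. Every entry of $G$ has magnitude at most $\gamma$, so $|e_i|\le\gamma$ for decoys.

By (6), the largest link residual has magnitude at most $(\gamma+\gamma/5)/0.7$. Since $e_j=(x_j-a_j)-\theta_j(x_{\pi(j)}-a_{\pi(j)})$, it follows that
$$|x_j-a_j|\le\frac{1.2\gamma}{0.7^2}\le3\gamma\qquad\text{for every link }j.$$

Delete the first $k$ rows and columns, leaving matrices $X',J',G'$ of order $r+1$. The difference $G'-(X'-J')$ is diagonal, with entries $\theta_i(x_{\pi(i)}-a_{\pi(i)})$ at the decoys and zero elsewhere. Hence $\|X'-J'\|_2\le16\gamma$. But $X'$ is singular and $J'\succeq I/3$, so $\gamma\ge1/48$.

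By (F3), $\operatorname{rank}G\le2(q+k)\le k\lambda/2$. By (F2), the hidden block in (7) has norm at most $\gamma/2+1/100<\gamma$. So every top singular pair lies in $\mathbb R^{[n]}$, and all iterates remain visible.

**Local Search.** By (F4), the block of $Z+J$ on the non-plain indices has all singular values at least $\frac34$, since each piece has $\|a\|_2/z\le\frac13$. Thus $w_r$ is the smallest nonzero singular value of $A_r$, and it is simple.

At $A_r$, the block $G$ has entries $-w_i$ at the missing plain indices and is otherwise zero, while the hidden block has norm at most $0.05$. The same description holds at $A_r-w_rE_{rr}+w_{r+1}E_{r+1,r+1}$. Local Search alternates between these two matrices, so it has depth $1$. ∎

### A.6 Proof of Theorem 2.4 (matching constant)

We sharpen the argument of AS21. Write $\rho^\pm=\rho^\pm_{r+r^*}$. For an iterate $A$, let $G=\nabla R(A)$, $\gamma=\|G\|_2$, $\sigma=\sigma_r(A)$ and $\Delta=R(A)-R(A^*)$.

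Let $\Pi$ be the orthogonal projection onto the row space of $A$. After transposing if necessary, optimality for OPTIMIZE_FAST gives $G\Pi=0$. This also holds at $A=0$. So the removed component $A-H_{r-1}(A)$ is orthogonal to both $G$ and $H_1(G)$.

The matrix $B=H_{r-1}(A)-H_1(G)/\rho^+$ is feasible in the next iteration, and smoothness gives
$$R(A)-R(B)\ge\frac{\gamma^2}{2\rho^+}-\frac{\rho^+\sigma^2}2.\tag{8}$$

Split $A^*-A$ into the orthogonal parts $A^*\Pi-A$ and $A^*(I-\Pi)$. The first is orthogonal to $G$ and has squared Frobenius norm at least $(r-r^*)\sigma^2$, by (F1). The second has rank at most $r^*$. Strong convexity and (F2) give
$$-\Delta\ge-\frac{r^*\gamma^2}{2\rho^-}+\frac{\rho^-}2(r-r^*)\sigma^2.$$
Since $r-r^*\ge\kappa^2r^*$, we get $\gamma^2\ge2\rho^-\Delta/r^*+(\rho^+\sigma)^2$. Substituting in (8) shows that $R(A)-R(B)\ge\Delta/(\kappa r^*)$. ∎

### A.7 Proof of Theorem 2.5 (matching depth)

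Write $\rho^\pm=\rho^\pm_{r+r^*}$ and $T=\lceil32\kappa r^*\rceil$. Every phase has at least $2T$ iterations. Fix a phase and number its iterates from $0$. Let $\delta$ be the Frobenius distance from $A^*$ to $\mathcal U\otimes\mathcal V$ at its start.

Put $\Delta_t=R(A_t)-R(A^*)$ and $\gamma_t=\|\nabla R(A_t)\|_2$. We may assume that every $\Delta_t$ is positive.

The gradient is orthogonal to the current space $\mathcal U\otimes\mathcal V$, which grows during the phase. The component of $A^*$ orthogonal to that space has rank at most $2r^*$. Strong convexity and (F2) give
$$\Delta_t+\frac{\rho^-}2\|A_t-A^*\|_F^2\le\sqrt{2r^*}\,\gamma_t\min\{\delta,\|A_t-A^*\|_F\}.\tag{9}$$

As in Shalev-Shwartz et al. (2011), smoothness now gives
$$\Delta_t-\Delta_{t+1}\ge\frac{\gamma_t^2}{2\rho^+}\ge\frac{\Delta_t^2}{4\rho^+r^*\delta^2}.$$
So $1/\Delta_t$ grows by at least $1/(4\rho^+r^*\delta^2)$ per step, and
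$$\Delta_T\le\frac{4\rho^+r^*\delta^2}T\le\frac{\rho^-\delta^2}8.$$

Summing the decrease over the next $T$ steps shows that $\min_t\gamma_t^2\le2\rho^+\Delta_T/T$. By (9),
$$\|\widehat A-A^*\|_F\le\frac{2\sqrt{2r^*}}{\rho^-}\min_t\gamma_t\le\frac{8\kappa r^*\delta}T\le\frac\delta4.$$
By (F1), $\|H_{r^*}(\widehat A)-A^*\|_F\le2\|\widehat A-A^*\|_F\le\delta/2$. Thus $\delta$, initially $\|A^*\|_F$, at least halves in each phase. The bound on $\Delta_T$ finishes the proof. ∎

### A.8 Proof of Theorem 2.6 (Fast Local Search)

Matrices have order $r+1$, the parameter $\theta$ is small, and implicit constants may depend on $r$. For $1\le j\le r+1$, let $F_j=E_{j1}$ if $j$ is odd and $F_j=E_{2j}$ if $j$ is even. Define
$$A^*=\sum_{j\le r+1}\theta^jF_j,\qquad D_j=\theta^jF_j+\theta^{r+2}E_{jj},\qquad A_t=\sum_{j\le t}D_j.$$
The matrix $A^*$ has rank $2$. Each $D_j$ has rank one, and lies in row $j$ for odd $j$ and in column $j$ for even $j$. Both of its singular vectors lie in $\mathbb R^{[j]}\setminus\mathbb R^{[j-1]}$.

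For $t\le r$ we have $\|A_t-A^*\|_F=(1+O(\theta))\theta^{t+1}$, and $\|A_{r+1}-A^*\|_F=O(\theta^{r+2})$.

Fix a smooth function $\phi$ equal to $1$ near $0$ and to $0$ on $[\frac1{16},\infty)$. Set
$$R(A)=\frac12\|A-A^*\|_F^2+\sum_{t=0}^r\phi\Big(\frac{\|A-A_t\|_F^2}{\theta^{2t+2}}\Big)\langle A^*-A_{t+1},A-A_t\rangle.$$
The terms of the sum are supported on disjoint balls that avoid $A^*$, and each has Hessian $O(\theta)$. Hence $\nabla^2R=I+O(\theta)$, the minimizer is $A^*$, and
$$R(A)=\tfrac12(1+O(\theta))\|A-A^*\|_F^2,\qquad\nabla R(A_t)=-D_{t+1}\quad(t\le r).$$

We claim that after greedy iteration $t\le r$, the outer products of the column pairs of $U,V$ are $D_1,\dots,D_t$. In iteration $t$, the appended pair is that of $D_t$, so the fixed factor is a basis of $\mathbb R^{[t]}$. The gradient $-D_{t+1}$ vanishes on the first $t$ columns for odd $t$, and on the first $t$ rows for even $t$. Thus OPTIMIZE_FAST returns $A_t$. The free factor is uniquely determined, which proves the claim.

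Iteration $r+1$ deletes the pair of smallest norm, which is $D_r$, and inserts the pair of $D_{r+1}$. It fixes $U$ if $r$ is odd and $V$ if $r$ is even. In either case, every column of the fixed factor has $r$-th coordinate zero.

The new iterate therefore vanishes at the position of $F_r$ and is at distance at least $\theta^r$ from $A^*$. For small $\theta$ its value exceeds $R(A_r)$. The algorithm stops and returns $A_r\ne A^*$. ∎
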